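# Data-Driven Output Regulation with a Near-Optimal Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuning regulator rejects constant and harmonic disturbances in a stable linear plant, and is designed from frequency response samples. Its usual guarantee is qualitative: the loop is stable once a scalar gain is small enough. We construct a single-gain regulator whose gain is itself a lower bound on the closed-loop decay rate, and compute an admissible range for this gain from two Lyapunov equations. The range is valid for all plants that match the exact, full row rank samples, have poles to the left of a given vertical line, and lie within a given $H^\infty$ distance on that line of a model interpolating the samples. On this set, no linear time-invariant regulator of any order guarantees more than three times the upper end of the range. None exceeds the upper end if plants with complex coefficients are admitted. With the default model, the design has twice the minimal order. For a family of scalar plants with slow disturbances, we find the best margin at every controller order, up to constants depending only on the number of disturbance modes, and show that at most one state of the design can be spared.

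## I. Introduction

Simple data-driven controllers are easy to commission, but one would like to know how much performance the simplicity costs. Output regulation of stable linear time-invariant (LTI) plants is a natural setting for this question, since a few frequency response samples already suffice for design.

The classical design is Davison's tuning regulator [1], and low-gain regulators of this kind have been developed for broad classes of infinite-dimensional plants [2]–[4]. Chen and Simpson-Porco [5] gave a minimal-order version, the *single-gain tuning regulator* (SGTR). It uses only open-loop samples and has a stability margin proportional to its gain $\epsilon$. Related low-gain designs, and formulas for repeated exosystem poles, appear in [6].

These results hold for sufficiently small gains. Explicit gain bounds are known for scalar integral control [7]. Robust regulators can be synthesized from a state-space model [8], and recent convex methods certify controllers designed from sampled frequency responses [9]. To our knowledge, none of this work identifies the best decay rate that the samples at the disturbance frequencies can support, or the controller order needed to reach it. We address both questions, using a prior of the type standard in worst-case identification [10]: a bound on the poles and a bound on the gain.

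*Contributions:* Under the stability and rank assumptions of [5], we strengthen the solvability theorem of that paper in three ways.

1. We give a single-gain regulator with decay rate at least $\epsilon$ for all small $\epsilon$, and an explicit range of such $\epsilon$ over each prior set (Theorem 1).
2. We show that this range is within a factor of three of the best margin of any LTI regulator on that set (Theorem 2). The factor does not depend on the plant order, the numbers of inputs and outputs, or the number and spacing of the frequencies.
3. Our regulator has more states than the SGTR, and we show that this is unavoidable. In a scalar family with $q$ slow disturbance modes and a small parameter $\delta$, the best margin with $q+p$ states is of order $\delta^{1/\min\{p+1,q\}}$ (Theorem 3). Minimal order gives $\delta$, while our design gives $\delta^{1/q}$.

The design uses a loop transformation to reach Glover's robust stabilization problem [11], and then applies the central controller of [12]. After that transformation, the converse for complex plants is essentially Glover's as well. The main technical work lies in the converse for real plants (Lemmas 3 and 4) and in Theorem 3.

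*Notation:* The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The symbol $\top$ denotes transposition without conjugation, $\alpha(A)$ is the spectral abscissa, and $\sigma_r$ is the $r$th largest singular value. For a transfer matrix, $\|\hat P\|_a=\sup_{\operatorname{Re}s\ge-a}\|\hat P(s)\|$. On the line $\operatorname{Re}s=-\epsilon$ we use the norm $\|f\|_{2,\epsilon}^2=\frac1{2\pi}\int|f(-\epsilon+\mathrm j\omega)|^2d\omega$. The Hardy space of $\operatorname{Re}s>-\epsilon$ is $H^2_\epsilon$, and $\mathsf P_+$, $\mathsf P_-$ are the orthogonal projections onto it and onto its complement.

## II. Review: Regulation from Frequency Response Data

### A. General Problem Formulation

The plant is
$$\dot x=Ax+Bu+B_dd,\qquad e=Cx+Du+D_dd, \tag{1}$$
with input $u\in\mathbb R^m$ and measured error $e\in\mathbb R^r$. Its order and matrices are unknown, and $A$ is Hurwitz. The disturbance is any solution of $\mu(d/dt)\,d=0$, where
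$$\mu(s)=s(s^2+\omega_1^2)\cdots(s^2+\omega_\ell^2),\qquad 0<\omega_1<\dots<\omega_\ell .$$
Let $\Lambda$ be the set of the $q=2\ell+1$ roots of $\mu$, and let $\hat P(s)=C(sI-A)^{-1}B+D$. The data are the samples $W_\lambda=\hat P(\lambda)$, $\lambda\in\Lambda$. We assume throughout the non-resonance condition
$$\operatorname{rank}W_\lambda=r\quad\text{for all }\lambda\in\Lambda. \tag{2}$$

Take a real controllable single-input pair $(\phi,g)$ with characteristic polynomial $\mu$, and put $\Phi=\phi\otimes I_r$ and $G=g\otimes I_r$. Let $E_\lambda$ be the spectral projector of $\Phi$ at $\lambda$. The servocompensator is
$$\dot\eta=\Phi\eta+Ge. \tag{3}$$
Any exponentially stable LTI loop containing (3) has $e(t)\to0$. Indeed, the steady-state components at frequency $\lambda$ satisfy $(\lambda I-\Phi)\eta_\lambda=Ge_\lambda$. Hence $E_\lambda Ge_\lambda=0$, and $E_\lambda G$ is injective.

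### B. The Single-Gain Tuning Regulator

The SGTR combines (3) with a static feedback from $\eta$ of size $\mathcal O(\epsilon)$. By [5, Theorems 1 and 2], under (2) this feedback can be computed from the samples so that the closed-loop spectral abscissa is at most $-c\epsilon$ for all small $\epsilon$. The admissible range of $\epsilon$ is not quantified.

Some side information is needed to quantify it. For example, a slow uncontrollable mode changes no sample, yet it caps the decay rate.

## III. The Compensated Tuning Regulator

### A. Problem Statement

Fix $a>0$ and define
$$b_a(s)=\frac{\mu(s)}{\mu(s+2a)},\qquad c_\lambda=\frac{\mu(\lambda+2a)}{\mu'(\lambda)}\neq0 .$$
The function $b_a$ is the Blaschke product of the half-plane $\operatorname{Re}s>-a$ with zeros $\Lambda$, and $c_\lambda$ is the residue of $1/b_a$ at $\lambda$. Choose the row vector $f$ so that $\phi-gf$ has characteristic polynomial $\mu(s+2a)$, and form the real matrices
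$$H=f\otimes I_r,\qquad N=\sum_{\lambda\in\Lambda}E_\lambda GW_\lambda .$$
Then $I+H(sI-\Phi)^{-1}G=I/b_a$, and consequently $HE_\lambda G=c_\lambda I$ and $HE_\lambda N=c_\lambda W_\lambda$.

A *reference model* is a real, proper, rational $\hat P_0$ that matches the samples and has its poles in $\operatorname{Re}s<-a$. The reference models are exactly the functions
$$\hat P_0=b_a\big[H(sI-\Phi)^{-1}N+\Delta_0\big], \tag{4}$$
where $\Delta_0$ is real, proper and rational, with poles in $\operatorname{Re}s<-a$. The default choice $\Delta_0=0$ requires nothing beyond the samples and $a$.

For $M>0$, let $\mathcal P(M)$ be the set of real plants (1), of any order, such that
$$\alpha(A)<-a,\qquad \hat P(\lambda)=W_\lambda\ \ (\lambda\in\Lambda),\qquad \|\hat P-\hat P_0\|_a\le M .$$
Every plant with the first two properties lies in $\mathcal P(M)$ for some $M$.

**Definition 1 (Guaranteed margin).** A real, proper, finite-dimensional LTI controller $u=-\hat K(s)e$ *achieves margin* $\sigma>0$ on a set of plants if the following hold for each plant in the set. The loop is well posed, its eigenvalues lie in $\operatorname{Re}s<-\sigma$, and $e(t)\to0$ for all $B_d$, $D_d$, disturbances and initial states. We write $\epsilon_{\rm opt}(M)$ for the supremum of the margins achieved on $\mathcal P(M)$.

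**Problem 1 (Near-optimal tuning regulator).** Find a single-gain regulator, independent of $M$, which for every $M$ can be tuned to achieve a fixed fraction of $\epsilon_{\rm opt}(M)$.

For $\epsilon>0$, write $\Phi_\epsilon=\Phi+\epsilon I$ and solve
$$\Phi_\epsilon^\top X+X\Phi_\epsilon=H^\top H,\qquad \Phi_\epsilon Y+Y\Phi_\epsilon^\top=NN^\top . \tag{5}$$
Define
$$h(\epsilon)=\sqrt{\lambda_{\min}(XY)},\qquad \epsilon^\star(M)=\sup\{\epsilon\in(0,a):h(\epsilon)>M\}. \tag{6}$$
Neither quantity depends on the reference model. Finally, fix $\theta\in(0,1)$ and set
$$\rho=\theta h(\epsilon),\qquad F=N^\top Y^{-1},\qquad L=(X-\rho^2Y^{-1})^{-1}H^\top .$$
The proposed regulator is
$$\boxed{\begin{aligned}\dot\eta&=\Phi\eta+Ge,\\ \dot\xi&=\Phi\xi+Nu+L\,(e+H\eta-H\xi-\Delta_0u),\\ u&=-F\xi .\end{aligned}} \tag{7}$$
Here $\Delta_0u$ is the output of a minimal realization of $\Delta_0$, whose state matrix we call $A_0$. When $\Delta_0$ is constant, and in particular for the default model, (7) has $2rq$ states.

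### B. Stability Analysis

We first show that the servocompensator turns the unknown part of the plant into an additive perturbation. The change of variables is the dual cascade transformation of [6].

**Lemma 1 (Reduction to additive uncertainty).** *Suppose that $A$ is Hurwitz, that the plant matches the samples, and that $d=0$. There is a matrix $\Pi$ such that $\zeta=\eta-\Pi x$ satisfies*
$$\dot\zeta=\Phi\zeta+Nu,\qquad e+H\eta-\Delta_0u=H\zeta+w .$$
*Here $w$ is the output of a system with input $u$, state matrix $\operatorname{blkdiag}(A,A_0)$ and transfer matrix $\Delta=(\hat P-\hat P_0)/b_a$. For plants in $\mathcal P(M)$ we have $\|\Delta\|_a\le M$.*

*Proof:* Let $\Pi$ solve $\Pi A-\Phi\Pi=GC$. Then $\dot\zeta=\Phi\zeta+(GD-\Pi B)u$. Since $E_\lambda\Pi=E_\lambda GC(A-\lambda I)^{-1}$, we have $E_\lambda(GD-\Pi B)=E_\lambda GW_\lambda$. Summing over $\lambda$ gives $GD-\Pi B=N$.

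Put $w=(C+H\Pi)x+Du-\Delta_0u$. The transfer matrix from $u$ to $e+H\eta$ is $\hat P/b_a$, so (4) gives the formula for $\Delta$. For plants in $\mathcal P(M)$, $\Delta$ is proper and analytic on $\operatorname{Re}s\ge-a$, and $|b_a|=1$ on the boundary. The bound follows from the maximum principle. □

**Lemma 2 (Properties of $h$).** *The pair $(\Phi,N)$ is controllable and $(H,\Phi)$ is observable. The matrices $X,Y$ are positive definite, and their inverses are $\mathcal O(\epsilon)$ as $\epsilon\to0^+$. The function $h$ is continuous and strictly decreasing, and*
$$\lim_{\epsilon\to0^+}\epsilon h(\epsilon)=h_0:=a\min_{\lambda\in\Lambda}\ \sigma_r(W_\lambda)\prod_{\nu\in\Lambda\setminus\{\lambda\}}\sqrt{1+\frac{4a^2}{|\lambda-\nu|^2}} . \tag{8}$$

*Proof:* In a suitable complex basis, $\Phi$ has diagonal blocks $\lambda I_r$, and $G$, $N$, $H$ have blocks $I_r$, $W_\lambda$, $c_\lambda I_r$. The eigenvector test and (2) give controllability and observability.

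The solutions of (5) are
$$X=\int_0^\infty e^{-\Phi_\epsilon^\top t}H^\top He^{-\Phi_\epsilon t}dt,\qquad Y=\int_0^\infty e^{-\Phi_\epsilon t}NN^\top e^{-\Phi_\epsilon^\top t}dt .$$
They are therefore positive definite, continuous and strictly decreasing in $\epsilon$. Hence $h^2=\min_{\zeta\ne0}(\zeta^*X\zeta)/(\zeta^*Y^{-1}\zeta)$ is continuous and strictly decreasing.

In the complex basis, $X$ and $Y$ have the blocks
$$X_{\lambda\nu}=\frac{\bar c_\lambda c_\nu}{\bar\lambda+\nu+2\epsilon}I_r,\qquad Y_{\lambda\nu}=\frac{W_\lambda W_\nu^*}{\lambda+\bar\nu+2\epsilon}.$$
Thus $2\epsilon X\to\operatorname{blkdiag}(|c_\lambda|^2I_r)$ and $2\epsilon Y\to\operatorname{blkdiag}(W_\lambda W_\lambda^*)$. The remaining claims follow. □

**Theorem 1 (Certified margin).** *Assume (2). The regulator (7) is well defined, and its gains $F$ and $L$ are $\mathcal O(\epsilon)$ as $\epsilon\to0^+$. Moreover:*

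*(i) On any single plant that matches the samples and has $A$ Hurwitz, it achieves margin $\epsilon$ for all sufficiently small $\epsilon$, whatever the choice of $a$.*

*(ii) If $0<\epsilon<a$ and $\theta h(\epsilon)>M$, it achieves margin $\epsilon$ on $\mathcal P(M)$.*

*Proof:* Let $X_\theta=X-\rho^2Y^{-1}$. By (6), $X_\theta\succeq(1-\theta^2)X\succ0$, so Lemma 2 gives the claims about the gains. From (5),
$$Y^{-1}\Phi_\epsilon+\Phi_\epsilon^\top Y^{-1}=F^\top F,\qquad X_\theta\Phi_\epsilon+\Phi_\epsilon^\top X_\theta=H^\top H-\rho^2F^\top F. \tag{9}$$
With $\tilde\zeta=\zeta-\xi$, Lemma 1 represents the closed loop as the feedback connection of $w=\Delta u$ with
$$\dot\zeta=\Phi\zeta+Nu,\qquad \dot{\tilde\zeta}=(\Phi-LH)\tilde\zeta-Lw,\qquad u=F(\tilde\zeta-\zeta). \tag{10}$$

The state matrix of (10) is block triangular, with diagonal blocks $\Phi-NF$ and $\Phi-LH$. The matrix $\Phi_\epsilon-NF=-Y\Phi_\epsilon^\top Y^{-1}$ is Hurwitz. Since $X_\theta L=H^\top$, (9) also gives
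$$X_\theta(\Phi_\epsilon-LH)+(\Phi_\epsilon-LH)^\top X_\theta\preceq-H^\top H ,$$
so $\Phi_\epsilon-LH$ is Hurwitz by observability. All eigenvalues of (10) thus lie in $\operatorname{Re}s<-\epsilon$.

Let $V=\rho^2\zeta^\top Y^{-1}\zeta+\tilde\zeta^\top X_\theta\tilde\zeta$. Using (9) and $u+F\zeta=F\tilde\zeta$, we find
$$\begin{aligned}\dot V+2\epsilon V&=\rho^2\big(|F\tilde\zeta|^2-|u|^2\big)+\big(|w|^2-|H\tilde\zeta+w|^2-\rho^2|F\tilde\zeta|^2\big)\\&\le|w|^2-\rho^2|u|^2 .\end{aligned}$$
Multiply by $e^{2\epsilon t}$ and integrate from the zero state. This shows that the transfer matrix of (10) from $w$ to $u$ has $\|\cdot\|_\epsilon$-norm at most $1/\rho$.

By the small-gain theorem, all closed-loop eigenvalues lie in $\operatorname{Re}s<-\epsilon$ whenever $\epsilon<a$, $\alpha(A)<-\epsilon$ and $\|\Delta\|_\epsilon<\theta h(\epsilon)$. Regulation then follows from (3). Lemma 1 now gives (ii). For (i), note that $\|\Delta\|_\epsilon$ stays bounded as $\epsilon\to0^+$, while $h(\epsilon)\to\infty$. □

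Part (i) recovers the low-gain guarantee of [5] from the same data, with $c=1$. Part (ii) makes it explicit and uniform.

### C. Limits of Performance

The usual converse to the small-gain theorem does not apply to $\mathcal P(M)$. It requires a perturbation of full size and prescribed phase at a point of the line $\operatorname{Re}s=-\sigma$. That point is interior to the half-plane on which the plant is bounded, and a real scalar perturbation of full size at an interior point is a real constant.

We get around this with two lemmas, proved in the Appendix. The first extends to matrices the conformal map used for the scalar gain margin problem in [13].

**Lemma 3 (Real perturbations).** *Let $T\in\mathbb C^{m\times r}$, and suppose that $I+\Gamma T$ is invertible for every real $\Gamma$ with $\|\Gamma\|\le1$. Then $T^\top T$ has no eigenvalue in $[1,\infty)$. With the principal square root, the matrix*
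$$\mathcal Z(T)=T\big(I+(I-T^\top T)^{1/2}\big)^{-1}$$
*satisfies $\|\mathcal Z(T)\|<1$.*

This lemma loses a factor of two in gain. The second lemma recovers it by giving up a fraction of the margin, at a price independent of $\Lambda$.

**Lemma 4 (Change of line).** *Let $0<\epsilon<\sigma/2$ and $\kappa=\epsilon/(\sigma-\epsilon)$. For every vector-valued $y\in H^2_\epsilon$,*
$$\big\|\mathsf P_-\big(b_\sigma b_\epsilon^{-2}y\big)\big\|_{2,\epsilon}\le\kappa\|y\|_{2,\epsilon}.$$

**Proposition 1 (Necessary conditions).** *If some controller achieves margin $\sigma$ on $\mathcal P(M)$, then $\sigma\le a$ and*
$$h(\sigma)\ge\frac M2,\qquad h(\epsilon)\ge\frac M2\Big(\frac\sigma\epsilon-1\Big)\quad\text{for }0<\epsilon<\frac\sigma2 . \tag{11}$$
*If it achieves margin $\sigma$ also on the plants with complex coefficients that satisfy the conditions defining $\mathcal P(M)$, then $h(\sigma)\ge M$.*

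*Proof:* The set $\mathcal P(M)$ contains plants with an uncontrollable mode at any real point to the left of $-a$. Hence $\sigma\le a$.

*Step 1: a contractive interpolant.* The matrix $Q=\hat K(I+\hat P_0\hat K)^{-1}$ is analytic on $\operatorname{Re}s\ge-\sigma$. With $B_d=0$ and $D_d=I$, the transfer matrix from $d$ to $e$ is $I-\hat P_0Q$. Regulation therefore forces $W_\lambda Q(\lambda)=I$. Thus $T=Mb_aQ$ satisfies
$$T(\lambda)=0,\qquad c_\lambda W_\lambda T'(\lambda)=MI .$$

For each real $\Gamma$ with $\|\Gamma\|\le1$, the transfer matrix $\hat P=\hat P_0+Mb_a\Gamma$ has a realization in $\mathcal P(M)$. Hence
$$(I+\Gamma T)^{-1}=I-Mb_a\Gamma\hat K(I+\hat P\hat K)^{-1}$$
is analytic on $\operatorname{Re}s>-\sigma$. By Lemma 3, $Z(s)=\mathcal Z(T(s))$ is analytic and contractive there. Since $\mathcal Z(T)=\frac12T+\mathcal O(\|T\|^3)$,
$$Z(\lambda)=0,\qquad c_\lambda W_\lambda Z'(\lambda)=\tfrac M2I . \tag{12}$$
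Division by a Blaschke product preserves the bound, so $R=Z/b_\sigma$ is also analytic and contractive on $\operatorname{Re}s>-\sigma$.

*Step 2: an energy inequality.* Let $0<\epsilon\le\sigma$ and $\zeta\in\mathbb C^{rq}$, and put $y(s)=H(sI-\Phi)^{-1}\zeta$. Parseval's identity gives $\|y\|_{2,\epsilon}^2=\zeta^*X\zeta$.

Let $v\in H^2_\epsilon$ be any function that agrees with $b_\sigma y$ on $\Lambda$, and set $u=Rv\in H^2_\epsilon$. Then $u(\lambda)=Z'(\lambda)HE_\lambda\zeta$. By (12),
$$HE_\lambda Nu(\lambda)=\tfrac M2HE_\lambda\zeta .$$
Observability makes $H$ injective on the range of $E_\lambda$, so $E_\lambda Nu(\lambda)=\frac M2E_\lambda\zeta$.

Write $u(s)=\int_0^\infty e^{-(s+\epsilon)t}\check u(t)\,dt$, where $\|\check u\|_{L^2}=\|u\|_{2,\epsilon}$. Summing over $\lambda$ gives
$$\tfrac M2\zeta=\int_0^\infty e^{-\Phi_\epsilon t}N\check u(t)\,dt .$$
Multiply on the left by $\zeta^*Y^{-1}$ and apply the Cauchy–Schwarz inequality to obtain
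$$\tfrac{M^2}4\,\zeta^*Y^{-1}\zeta\le\|u\|_{2,\epsilon}^2\le\|v\|_{2,\epsilon}^2 . \tag{13}$$

*Step 3: choice of $v$.* For $\epsilon=\sigma$, take $v=b_\sigma y$, which has the same norm as $y$. Then (13) gives $h(\sigma)\ge M/2$.

For $\epsilon<\sigma/2$, take
$$v=b_\sigma y-b_\epsilon\mathsf P_+(b_\sigma y/b_\epsilon)=b_\epsilon\,\mathsf P_-\big(b_\sigma b_\epsilon^{-2}\cdot b_\epsilon y\big).$$
The first expression shows that $v\in H^2_\epsilon$ and that $v=b_\sigma y$ on $\Lambda$. Since $b_\epsilon y\in H^2_\epsilon$, the second expression and Lemma 4 give $\|v\|_{2,\epsilon}\le\kappa\|y\|_{2,\epsilon}$. Hence $h(\epsilon)\ge M/(2\kappa)$, which completes (11).

If complex $\Gamma$ are allowed, then $T$ itself is contractive. Taking $Z=T$ replaces $M/2$ by $M$ throughout. □

We can now solve Problem 1.

**Theorem 2 (Near-optimality).** *Assume (2), and fix $a>0$ and a reference model. For every $M>0$,*
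$$\epsilon^\star(M)\le\epsilon_{\rm opt}(M)\le\min\{3\epsilon^\star(M),\ \epsilon^\star(M/2)\}. \tag{14}$$
*For fixed $\theta$, the regulator (7), which does not depend on $M$, achieves margin $\epsilon$ on $\mathcal P(M)$ whenever*
$$0<\epsilon<\frac{\theta}{2+\theta}\,\epsilon_{\rm opt}(M). \tag{15}$$
*If plants with complex coefficients are admitted, the optimal margin is exactly $\epsilon^\star(M)$.*

*Proof:* If $\epsilon<\epsilon^\star(M)$, then $\theta h(\epsilon)>M$ for some $\theta<1$. Theorem 1(ii) gives the lower bound in (14). Its proof applies to complex plants as well, with conjugate transposes in $V$.

Now let $\sigma$ be an achieved margin, so that $\sigma\le a$. By (11), $h(\epsilon)>M$ for every $\epsilon<\sigma/3$. By (11) and strict monotonicity, $h(\epsilon)>M/2$ for every $\epsilon<\sigma$. These two facts give the upper bounds in (14). In the complex case, $h(\sigma)\ge M$ gives $\sigma\le\epsilon^\star(M)$ in the same way.

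Finally, if $\epsilon<\theta\sigma/(2+\theta)$, then (11) gives $\theta h(\epsilon)>M$, and Theorem 1(ii) applies. □

Combining (8) and (14) gives a closed form in the low-gain regime:
$$h_0\le\liminf_{M\to\infty}M\epsilon_{\rm opt}(M)\le\limsup_{M\to\infty}M\epsilon_{\rm opt}(M)\le2h_0 .$$

A similar conclusion holds when the prior bounds the plant itself.

**Corollary 1 (Plants of bounded gain).** *Define $\mathcal B(M)$ like $\mathcal P(M)$, but with the bound $\|\hat P\|_a\le M$. Suppose that $\|\hat P_0\|_a\le M/2$. If some controller achieves margin $\sigma$ on $\mathcal B(M)$, then (7) achieves margin $\epsilon$ on $\mathcal B(M)$ for all $0<\epsilon<\theta\sigma/(6+\theta)$.*

*Proof:* We have $\mathcal P(M/2)\subset\mathcal B(M)\subset\mathcal P(3M/2)$. Proposition 1 on the smallest set gives $\theta h(\epsilon)\ge\frac{\theta M}4(\sigma/\epsilon-1)>3M/2$. Now apply Theorem 1(ii) on the largest set. □

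### D. Design Procedure

1. Choose $a$ and $\theta$, and form $H$ and $N$ from the samples. Take $\Delta_0=0$, or take a reference model of small norm from Nevanlinna–Pick interpolation if Corollary 1 is to be used.
2. Solve the Lyapunov equations (5), and compute $h(\epsilon)$, $F$ and $L$.
3. If the prior $(a,M)$ is known, find the largest certified gains by bisection on $\theta h(\epsilon)>M$. Otherwise tune $\epsilon$ upward from a small value, as Theorem 1(i) permits.

For constant disturbances alone, $h(\epsilon)=a\,\sigma_r(W_0)/\epsilon$. In that case $\epsilon^\star(M)=a\min\{1,\sigma_r(W_0)/M\}$.

## IV. Application: The Price of Minimal Order

To compare (7) with regulators of lower order, let $r=m=1$ and let all samples equal $\gamma>0$. Take $\hat P_0=\gamma$. Then $\Delta_0=\gamma$ is constant and (7) has $2q$ states, against $q$ for the SGTR. Let $\epsilon_p$ be the supremum of the margins achieved on $\mathcal P(M)$ by controllers with at most $q+p$ states.

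**Theorem 3 (Order versus margin).** *There are constants $k_1\in(0,1)$ and $k_2$, depending only on $q$, with the following property. If $\delta=\gamma/M\le1$ and $\omega_\ell\le k_1a\delta$, then for every integer $p\ge0$,*
$$k_1\,a\,\delta^{1/\min\{p+1,q\}}\le\epsilon_p\le k_2\,a\,\delta^{1/\min\{p+1,q\}} .$$

*Proof:* Rescale the input so that $M=1$ and $\gamma=\delta$. Write $\mu_a(s)=\mu(s+2a)$.

*Lower bound.* It suffices to treat $p\le q-1$. Let $\epsilon=k_1a\delta^{1/(p+1)}$, so that $\omega_\ell\le\epsilon<a$, and put $z=s+2\epsilon$. Polynomial division gives
$$z^{q+p}=\mu d_K+\delta n_K,\qquad \deg n_K\le q-1 .$$
Realize $\hat K=n_K/(\mu d_K)$ with $q+p$ states. With the plant $\hat P_0$, the closed-loop polynomial is $z^{q+p}$, and $Q=\hat K/(1+\delta\hat K)=n_K/z^{q+p}$.

As a polynomial in $z$, $\mu$ is monic with roots of modulus at most $3\epsilon$. By homogeneity, the coefficient of $z^i$ in the remainder $\delta n_K$ has modulus at most $k_3\epsilon^{q+p-i}$, where $k_3$ depends only on $q$. On $\operatorname{Re}s\ge-\epsilon$ we have $|z|\ge\epsilon$, and so
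$$|\delta n_K|\le qk_3\epsilon^{p+1}|z|^{q-1},\qquad |\mu|\le(4|z|)^q .$$
On the same half-plane, each linear factor of $\mu_a$ has modulus at least $\max\{a,|z|/3\}$. Therefore
$$\|b_aQ\|_\epsilon\le\frac{k_4\,\epsilon^{p+1}}{\delta a^{p+1}}\le k_4k_1 ,$$
where $k_4$ depends only on $q$. Choose $k_1<\min\{1,1/k_4\}$.

Every plant in $\mathcal P(1)$ has the form $\hat P=\delta+b_a\Delta$ with $\|\Delta\|_a\le1$, so $\|(\hat P-\delta)Q\|_\epsilon<1$. The small-gain theorem places all closed-loop eigenvalues in $\operatorname{Re}s<-\epsilon$. The sensitivity function vanishes on $\Lambda$, so regulation holds.

*Upper bound for $p\ge q$.* Let $\sigma$ be an achieved margin. By (12), the function $R$ in the proof of Proposition 1 has $R(0)=\mu(2\sigma)/(2\delta\mu(2a))$. Since $|R(0)|\le1$,
$$(2\sigma)^q\le\mu(2\sigma)\le2\delta\mu(2a)\le2\delta(3a)^q .$$

*Upper bound for $p\le q-1$.* Suppose a controller with at most $q+p$ states achieves margin $\sigma$, so that $\sigma\le a$. If $\sigma<9q\omega_\ell$, then $\sigma<9qa\delta$ and we are done. Assume therefore that $\omega_\ell\le\sigma/(9q)$.

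Regulation forces $\hat K$ to have a pole at each point of $\Lambda$. Hence $\hat K=n_K/(\mu d_K)$, where $\mu d_K$ is the characteristic polynomial of the controller. Put $\chi=\mu d_K+\delta n_K$. For the plants $\delta+tb_a$ with $t\in[-1,1]$, the closed-loop polynomial is proportional to
$$\chi_t=\chi\mu_a+t\mu n_K .$$
By well-posedness, its leading coefficient never vanishes. After a common change of sign, we may take it positive for all $t$. Also $q\le\deg\chi\le q+p$.

Let $\psi$ be $\chi$ or one of the $\chi_t$. It is real, has degree at most $3q$, and has its roots in $\operatorname{Re}s<-\sigma$. Its coefficients in powers of $s+\sigma$ are therefore positive, which gives
$$0\le\psi^{(i+1)}(0)\le\frac{3q}\sigma\,\psi^{(i)}(0). \tag{16}$$
Taylor expansion then yields, for $|s|\le\omega_\ell$,
$$|\psi^{(i)}(s)-\psi^{(i)}(0)|\le(e^{1/3}-1)\psi^{(i)}(0)\le\tfrac12\psi^{(i)}(0).$$

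For $j=1,2$, let $\mathcal D_j\psi$ be the sum of the residues of $\psi/\mu^j$. This real number is the divided difference of $\psi$ at the roots of $\mu^j$. By the Genocchi–Hermite formula [15], it is an average of $\psi^{(jq-1)}/(jq-1)!$ over the convex hull of $\Lambda$. Thus
$$\frac12\,\frac{\psi^{(jq-1)}(0)}{(jq-1)!}\le\mathcal D_j\psi\le\frac32\,\frac{\psi^{(jq-1)}(0)}{(jq-1)!}. \tag{17}$$

Put $\chi^\circ=\chi^{(q-1)}(0)/(q-1)!>0$. Since $\delta\mu n_K=\mu\chi-\mu^2d_K$, we have $\delta\,\mathcal D_2(\mu n_K)=\mathcal D_1\chi\ge\chi^\circ/2$. Since $\mathcal D_2\chi_{-1}\ge0$ by (17), it follows that
$$\frac{\chi^\circ}{2\delta}\le\mathcal D_2(\chi\mu_a)\le\frac32\sum_{i=0}^{p+1}\frac{\chi^{(q-1+i)}(0)}{(q-1+i)!}\cdot\frac{\mu_a^{(q-i)}(0)}{(q-i)!}.$$
The sum stops at $p+1$ because $\deg\chi\le q+p$. In each term, the first factor is at most $(3q/\sigma)^i\chi^\circ$ by (16), and the second is at most $\binom qi(3a)^i$. Hence
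$$1\le3\cdot2^q\,\delta\,(9qa/\sigma)^{p+1},$$
which is the required bound. □

On this family, every minimal-order regulator has margin at most $k_2a\delta$. This includes the SGTR with any choice of feedback. By (15), the regulator (7) achieves every margin below $\frac{\theta}{2+\theta}k_1a\delta^{1/q}$. The ratio of the two is unbounded as $\delta\to0$, already for one constant and one harmonic disturbance. More generally, for $q\ge3$, controllers with fewer than $2q-1$ states cannot stay within a constant factor of $\epsilon_{\rm opt}$.

## V. Conclusions

The best stability margin that an LTI regulator can guarantee on $\mathcal P(M)$ is determined, within a factor of three, by two Lyapunov equations built from the frequency response samples. A single-gain regulator attains this estimate, and in the scalar family of Section IV all but one of its states are needed. The samples were assumed exact and the exosystem poles simple. We have not found the exact optimum for real plants, and we do not claim that the factor three is sharp. The order needed for multivariable plants and the effect of noisy samples also remain open.

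## References

[1] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[2] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[3] T. Hämäläinen and S. Pohjolainen, "A finite-dimensional robust controller for systems in the CD-algebra," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[4] R. Rebarber and G. Weiss, "Internal model based tracking and disturbance rejection for stable well-posed systems," *Automatica*, vol. 39, 2003.

[5] L. Chen and J. W. Simpson-Porco, "Data-driven output regulation using single-gain tuning regulators," arXiv:2304.00169, 2023.

[6] J. W. Simpson-Porco, D. Astolfi, and G. Scarciotti, "Steady-state cascade operators and their role in linear control, estimation, and model reduction problems," arXiv:2408.07568, 2024.

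[7] H. Logemann, E. P. Ryan, and S. Townley, "Integral control of linear systems with actuator nonlinearities: Lower bounds for the maximal regulating gain," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] J. Abedor, K. Nagpal, P. P. Khargonekar, and K. Poolla, "Robust regulation in the presence of norm-bounded uncertainty," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[9] L. M. Spin, W. P. M. H. Heemels, N. van de Wouw, and R. Tóth, "Robust data-driven controller synthesis from sampled and uncertain frequency response estimates using integral quadratic constraints," arXiv:2610.20248, 2026.

[10] A. J. Helmicki, C. A. Jacobson, and C. N. Nett, "Control oriented system identification: A worst-case/deterministic approach in $H_\infty$," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[11] K. Glover, "Robust stabilization of linear multivariable systems: Relations to approximation," *Int. J. Control*, vol. 43, 1986.

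[12] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[13] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] B. Bernhardsson, A. Rantzer, and L. Qiu, "Real perturbation values and real quadratic forms in a complex vector space," *Linear Algebra Appl.*, vol. 270, 1998.

[15] C. de Boor, "Divided differences," *Surv. Approx. Theory*, vol. 1, 2005.

## Appendix: Supplementary Proofs

*Proof of Lemma 3:* The hypothesis is inherited by $tT$ and $tT^\top$ for every $t\in[0,1]$. We first show that it implies
$$|Tv|^2-|v|^2<\big|(Tv)^\top(Tv)-v^\top v\big|\qquad\text{for all }v\ne0 . \tag{18}$$
This is the criterion underlying the real perturbation values of [14].

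For complex vectors $x$ and scalars $c$, we have $2|\operatorname{Re}(cx)|^2=|c|^2|x|^2+\operatorname{Re}(c^2x^\top x)$. If (18) fails at $v$, then $|\operatorname{Re}(cTv)|\ge|\operatorname{Re}(cv)|$ for all $c\in\mathbb C$. The map $\operatorname{Re}(cTv)\mapsto-\operatorname{Re}(cv)$ is then a well-defined real linear contraction on a subspace of $\mathbb R^m$. Extending it by zero on the orthogonal complement gives a real contraction $\Gamma$ with $\Gamma Tv=-v$. This contradicts the hypothesis and proves (18).

Next suppose that $t^2T^\top Tv=v\neq0$ for some $t\in(0,1]$, and put $w=tTv$. Then $tT^\top w=v$ and $w^\top w=v^\top v$. Applying (18) to $tT$ gives $|w|<|v|$, and applying it to $tT^\top$ gives $|v|<|w|$. Hence $T^\top T$ has no eigenvalue in $[1,\infty)$.

The principal root $J=(I-T^\top T)^{1/2}$ therefore exists and is analytic in $T$. It satisfies $J^\top=J$, and its spectrum lies in the open right half-plane. For $Z=T(I+J)^{-1}$ we have $Z^\top Z=(I-J)(I+J)^{-1}$.

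Suppose that $\|Z\|=1$. Choose $y$ with $|y|=|Zy|=1$ and put $x=Z^\top Zy$, so that $|x|\le1$. The vector $v=y+x=2(I+J)^{-1}y$ is nonzero, and
$$Tv=2Zy,\qquad Jv=y-x,\qquad v^\top v-(Tv)^\top(Tv)=(Jv)^\top(Jv).$$
Thus (18) gives $4-|y+x|^2<|y-x|^2$. By the parallelogram law, $4<2+2|x|^2\le4$, a contradiction.

The same argument applies to $tT$. So the continuous function $t\mapsto\|\mathcal Z(tT)\|$ never equals one on $[0,1]$. It vanishes at $t=0$, and is therefore less than one at $t=1$. □

*Proof of Lemma 4:* Identify square-integrable functions on $\operatorname{Re}s=-\epsilon$ with signals in $L^2(\mathbb R)$ by the Fourier transform. Then $H^2_\epsilon$ consists of the signals supported on $t\ge0$. Define
$$[y]^2=\int_{-\infty}^0|y|^2dt+\kappa^2\int_0^\infty|y|^2dt .$$
It suffices to show that multiplication by $b_\sigma b_\epsilon^{-2}$ is a contraction for $[\,\cdot\,]$, since for $y\in H^2_\epsilon$ we then have
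$$\|\mathsf P_-(b_\sigma b_\epsilon^{-2}y)\|_{2,\epsilon}\le[b_\sigma b_\epsilon^{-2}y]\le[y]=\kappa\|y\|_{2,\epsilon}.$$

The function $b_\sigma b_\epsilon^{-2}$ is the product, over $\lambda\in\Lambda$, of the factors
$$\frac{(z+1)^2}{(z-1)(z+\beta)},\qquad z=\frac{s+\epsilon-\lambda}\epsilon,\qquad \beta=\frac{2\sigma}\epsilon-1>3 .$$
We show that each factor is a contraction. Modulation and rescaling of time do not affect this property, so we may take $z=d/dt$. The factor then has real coefficients and acts componentwise, so real scalar signals suffice.

The input $u\in L^2(\mathbb R)$ and output $y$ of the factor can be written as
$$u=\ddot v+(\beta-1)\dot v-\beta v,\qquad y=\ddot v+2\dot v+v,$$
with $v,\dot v,\ddot v\in L^2(\mathbb R)$. Expanding the squares gives
$$u^2-y^2=(\beta^2-1)(v^2+\dot v^2)+\dot S,$$
where
$$S=(\beta-3)\dot v^2-2(\beta+1)v\dot v-(\beta^2-\beta+2)v^2 .$$
The integral of $v^2+\dot v^2$ over either half-line is at least $v(0)^2$, and $S$ vanishes at $\pm\infty$. Hence
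$$[u]^2-[y]^2\ge(\beta^2-1)(1+\kappa^2)v(0)^2+(1-\kappa^2)S(0). \tag{19}$$
Minimizing over $\dot v$ gives
$$S\ge-\frac{(\beta-1)(\beta^2-2\beta+5)}{\beta-3}\,v^2 .$$
Since $\kappa=2/(\beta-1)$, we also have
$$1+\kappa^2=\frac{\beta^2-2\beta+5}{(\beta-1)^2},\qquad 1-\kappa^2=\frac{(\beta+1)(\beta-3)}{(\beta-1)^2}.$$
After substitution the two terms in (19) cancel, so $[y]\le[u]$. □
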